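# Deterministic Markov Decision Processes and Games with Continuous Stationary Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Deterministic Markov Decision Processes (DMDPs), and their two-player zero-sum turn-based versions, under two assumptions on the cost of an infinite path. The cost is *stationary*: prepending an edge never reverses the order of two paths. It is also *continuous*: the remote future has a vanishing effect. This covers discounting in which every edge has its own nonlinear, nondecreasing contraction. The cost is accessible only through comparisons of ultimately periodic paths, each counted as one step.

We show that exactly optimal strategies for both players can be found in deterministic time polynomial in the number of vertices $n$ and the number of edges $m$. For one player, we iterate a variant of the discounted Karp algorithm of Madani, Thorup and Zwick. For two players, we reduce the problem to $O(nm^3\log m)$ one-player problems and ordinary mean payoff games, and apply a recent polynomial time algorithm for the latter. It follows that games with any continuous positionally determined payoff can be solved in polynomial time, given an oracle that compares plays under all common prefixes. The best previous bound, due to Kozachinskiy, was randomized and subexponential.

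## 1 Introduction

A Deterministic Markov Decision Process (DMDP) is a directed graph in which a controller chooses an infinite path of least cost. In the two-player version, some vertices belong to an adversary who wants the cost to be large. Under the *discounted* criterion, a path $e_0e_1\cdots$ costs $\sum_i\lambda^ic(e_i)$, where $0<\lambda<1$. Both players then have optimal strategies that are *positional*, i.e., that fix one outgoing edge at each vertex.

Madani, Thorup and Zwick [14] solved discounted DMDPs in $O(mn)$ time by adapting Karp's algorithm [8] for minimum mean weight cycles. They asked how fast the problem can be solved when the discount factor varies from edge to edge. They also pointed out that an attempt by Littman [11] to treat discounting abstractly, using closed semirings, does not work. This leaves a basic question. Which properties of discounting make the problem tractable?

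The known strongly polynomial algorithms rely on linearity. With edge-dependent discount factors, a DMDP is a linear program with two variables per inequality, to which the algorithms of Cohen and Megiddo [1], Hochbaum and Naor [6] and Karczmarz [7] apply.

The existence of optimal positional strategies does not require linearity. Koopmans [9] studied preferences over infinite sequences that are *stationary* and *continuous*. For such a preference, the cost of an edge $e$ followed by a path of cost $y$ is $f_e(y)$, where $f_e$ is monotone. Ordinary discounting is the case $f_e(y)=c(e)+\lambda y$. Any family of nondecreasing contractions of a compact interval gives another example. Gains and losses may be discounted at different rates, for instance, or the rate may vary with the amount at stake. In general, the functions $f_e$ need not even be Lipschitz.

Gimbert and Zielonka [3] characterized the payoffs for which both players always have optimal positional strategies. Kozachinskiy [10] showed that the continuous ones are, up to a monotone transformation, exactly these nonlinear forms of discounting. He gave a randomized subexponential algorithm for the resulting games. He also showed that such a payoff cannot always be replaced, even on a single graph, by one with edge-dependent discount factors.

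We present a deterministic polynomial time algorithm for this whole class. It learns about the cost only by asking which of two ultimately periodic paths is cheaper. Counting such a comparison as one step, its running time is bounded by a polynomial in $n$ and $m$ alone. Thus, for continuous stationary costs, solving a two-player game is no harder, up to a polynomial factor, than comparing two of its plays. If either assumption is dropped, exponentially many comparisons may be needed, even for one player.

The algorithm uses a solver for Mean Payoff Games (MPGs). This cannot be avoided, since MPGs reduce to discounted games (Zwick and Paterson [16]). A polynomial time algorithm for MPGs was obtained by OpenAI in 2026, and we use the version in the preprint of Comin [2]. Our reduction to MPGs, our bound on the number of comparisons, and our one-player algorithm are independent of that result.

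Fearnley used the same new technique to approximate fixed points of $\ell_\infty$-contractions (see the account in [2]). That does not yield our result. We have no numerical access to the cost, no given scale in which it contracts, and no lower bound on the gap between two distinct costs.

Our main tool, proved in Section 3, is a structure theorem. On any finite set of costs, there is an order-preserving change of scale that makes every $f_e$ non-expansive. Hence, for every vector of thresholds, some *additive* edge weights are negative on all cycles below the thresholds and positive on all cycles above them. Our algorithms never compute these hidden weights. In Section 4 they bound the number of rounds of a Karp-like algorithm for DMDPs. In Section 5 they guarantee that a search through ordinary MPGs ends quickly.

## 2 Continuous stationary costs

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges in which every vertex has an outgoing edge. Loops and parallel edges are allowed. We write $e:u\to v$ for an edge from $u$ to $v$. Paths may repeat vertices, while *cycles* are always simple. Logarithms in running times are taken to be at least 1.

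**Definition 2.1.** A real function $\varphi$ on the infinite paths of $G$ is a *continuous stationary cost* if it satisfies the following two conditions.

- **(S)** If $e:u\to v$, the paths $\alpha,\beta$ start at $v$, and $\varphi(\alpha)\le\varphi(\beta)$, then $\varphi(e\alpha)\le\varphi(e\beta)$.
- **(C)** For every $\varepsilon>0$ there is a $k$ such that $|\varphi(\alpha)-\varphi(\beta)|<\varepsilon$ whenever $\alpha$ and $\beta$ have the same first $k$ edges.

By (C), $\varphi$ is bounded, so we may assume that it takes values in $[0,1]$.

A *lasso* is a path $PQ^\omega$, where $P$ is finite and $Q$ is a nonempty closed path repeated forever. Its *size* is $|P|+|Q|$. A *comparison* takes two lassos that start at the same vertex and reports which is cheaper, or that their costs are equal. Our algorithms have no other access to $\varphi$.

In a *game*, each vertex belongs to Min or to Max, and its owner chooses the next edge. A DMDP is a game in which Min owns every vertex. A *strategy* selects one outgoing edge at each vertex of its player. Strategies $\sigma$ of Min and $\tau$ of Max are *optimal*, with *values* $x(u)$, if for every $u\in V$:

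- every infinite path from $u$ that is consistent with $\sigma$ costs at most $x(u)$;
- every infinite path from $u$ that is consistent with $\tau$ costs at least $x(u)$.

To *solve* a game is to find such a pair.

The next two lemmas are essentially due to Koopmans [9] and Kozachinskiy [10]. We include the short proofs. For a path $P=e_1\cdots e_k$ we write $f_P=f_{e_1}\circ\cdots\circ f_{e_k}$. For an empty path, $f_P$ is the identity.

**Lemma 2.1.** *There are continuous nondecreasing functions $f_e:[0,1]\to[0,1]$ such that:*

*(i) $\varphi(e\alpha)=f_e(\varphi(\alpha))$ for every infinite path $e\alpha$.*

*(ii) For every $\varepsilon>0$ there is a $k$ such that $f_P(1)-f_P(0)<\varepsilon$ for every path $P$ with at least $k$ edges.*

*Proof.* Let $e:u\to v$, and let $K_v$ be the set of costs of infinite paths from $v$. These paths form a compact space on which $\varphi$ is continuous, so $K_v$ is compact. By (S), equation (i) defines a nondecreasing function on $K_v$. Its graph $\{(\varphi(\alpha),\varphi(e\alpha))\}$ is compact, so it is continuous. Extend it linearly across the gaps of $K_v$, and by constants below $\min K_v$ and above $\max K_v$.

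If $P$ is nonempty and ends at $v$, then $f_P(0)=f_P(\min K_v)$ and $f_P(1)=f_P(\max K_v)$. These are the costs of two paths that begin with $P$, so (ii) follows from (C). □

By (i) and (ii), for every infinite path $\alpha=e_1e_2\cdots$ and all $y_1,y_2,\ldots\in[0,1]$,

$$\varphi(\alpha)=\lim_{k\to\infty}f_{e_1\cdots e_k}(y_k).\tag{1}$$

In particular, if $Q$ is a nonempty closed path, then $\varphi(Q^\omega)$ is the only fixed point of $f_Q$. For a cycle $C$ and a vertex $v$ on it, let $z_C(v)$ be the cost of going around $C$ forever, starting at $v$. For every edge $e:u\to v$ of $C$ we have $z_C(u)=f_e(z_C(v))$.

Define the *Bellman operator* $T$ on $[0,1]^V$ by

$$(Ty)(u)=\begin{cases}\min_{e:u\to v}f_e(y(v))&\text{if Min owns }u,\\[2pt] \max_{e:u\to v}f_e(y(v))&\text{if Max owns }u.\end{cases}$$

An edge that attains this extremum is *greedy* for $y$.

**Lemma 2.2.** *Let the functions $f_e$ be any functions with the properties stated in Lemma 2.1.*

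*(i) If $\alpha$ starts at $s$ and $y(u)\ge f_e(y(v))$ for every edge $e:u\to v$ of $\alpha$, then $\varphi(\alpha)\le y(s)$. The same holds with both inequalities reversed.*

*(ii) $T$ has a unique fixed point $x$. Strategies composed of edges that are greedy for $x$ are optimal, and $x$ is the vector of values.*

*Proof.* Let $P_k$ consist of the first $k$ edges of $\alpha$, and let $v_k$ be its last vertex. Monotonicity gives $y(s)\ge f_{P_k}(y(v_k))$, so (i) follows from (1).

As $T$ is monotone, it has a fixed point $x$ by Tarski's theorem. By (i), the greedy strategies guarantee $x$ to both players. If $x'$ is another fixed point, playing Min's greedy strategy for $x$ against Max's greedy strategy for $x'$ gives $x'\le x$. By symmetry, $x'=x$. □

Neither of our two assumptions suffices on its own.

**Proposition 2.1.** *If only one of (S) and (C) is assumed, a deterministic algorithm may need $2^{n-1}$ comparisons to solve a DMDP that has an optimal positional strategy.*

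*Proof.* Take a ring of $n$ vertices with two parallel edges from each vertex to the next. Let $C^*$ be one of its $2^n$ cycles. To satisfy (S), give cost 0 to the paths all of whose edges lie in $C^*$. To satisfy (C), give cost 0 to the paths whose first $n$ edges lie in $C^*$. All other paths cost 1.

In both cases $C^*$ is the only optimal strategy, and a given lasso costs 0 for at most one choice of $C^*$. Answering "equal" to a comparison therefore excludes at most two candidates. The algorithm cannot stop while two candidates remain. □

## 3 Hidden edge weights

This section concerns only $G$ and $\varphi$. The ownership of the vertices plays no role.

**The basic idea.** We measure an interval of costs by the number of disjoint pieces in it that some path stretches to length $\varepsilon$. Applying an edge cannot increase this number. The number is additive up to an error of 1, and it grows without bound as $\varepsilon\to0$. Linear programming duality then removes the error. The argument is in the spirit of classical counting constructions of invariant measures, such as that of Plante [15].

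**Theorem 3.1.** *For every finite set $X\subseteq[0,1]$ there are strictly increasing functions $\rho_v:X\to\mathbb R$, one for each $v\in V$, such that*

$$\rho_u(f_e(b))-\rho_u(f_e(a))\le\rho_v(b)-\rho_v(a)\tag{2}$$

*whenever $e:u\to v$, $a\le b$, and $a,b,f_e(a),f_e(b)\in X$.*

*Proof.* We may assume that $|X|\ge2$. Fix $\varepsilon>0$. Call an interval $[s,t]\subseteq[0,1]$ *visible at $v$* if $f_P(t)-f_P(s)\ge\varepsilon$ for some path $P$, possibly empty, that ends at $v$. Let $N_v(a,b)$ be the largest number of subintervals of $[a,b]$ that are visible at $v$ and have disjoint interiors.

By Lemma 2.1(ii), only finitely many paths can witness visibility. Their functions are uniformly continuous, so the lengths of visible intervals are bounded away from 0. Thus $N_v(a,b)$ is finite. We claim that for $a\le b\le c$ and $e:u\to v$,

$$N_v(a,b)+N_v(b,c)\le N_v(a,c)\le N_v(a,b)+N_v(b,c)+1,\tag{3}$$

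$$N_v(a,b)\ge\lfloor(b-a)/\varepsilon\rfloor,\tag{4}$$

$$N_u(f_e(a),f_e(b))\le N_v(a,b).\tag{5}$$

For (3), packings of $[a,b]$ and $[b,c]$ can be joined, and at most one interval in a packing of $[a,c]$ has $b$ in its interior. For (4), use the empty path.

For (5), given $s\in[f_e(a),f_e(b)]$, let $s'$ be the least point of $[a,b]$ with $f_e(s')=s$. It exists because $f_e$ is continuous, and the map $s\mapsto s'$ is strictly increasing. If $P$ shows that $[s,t]$ is visible at $u$, then $Pe$ shows that $[s',t']$ is visible at $v$. A packing of $[f_e(a),f_e(b)]$ thus yields a packing of $[a,b]$ of the same size.

Let $R_v(a)=N_v(0,a)$. By (3), the difference $R_v(b)-R_v(a)$ lies between $N_v(a,b)$ and $N_v(a,b)+1$. Combining this with (4) and (5), we get

$$R_v(b)-R_v(a)\ge\lfloor(b-a)/\varepsilon\rfloor,\qquad \bigl(R_v(b)-R_v(a)\bigr)-\bigl(R_u(f_e(b))-R_u(f_e(a))\bigr)\ge-1.\tag{6}$$

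Now consider the following finite linear system in the unknowns $\rho_v(a)$. It does not depend on $\varepsilon$.

$$\rho_v(b)-\rho_v(a)\ge1\qquad\text{for } v\in V\text{ and }a<b\text{ in }X,$$

$$\bigl(\rho_v(b)-\rho_v(a)\bigr)-\bigl(\rho_u(f_e(b))-\rho_u(f_e(a))\bigr)\ge0\qquad\text{for } e,a,b\text{ as in (2)}.$$

Suppose that it is infeasible. By Farkas' lemma, some nonnegative combination of the left-hand sides vanishes identically, with the multipliers of the first group summing to 1. Let $B$ be the sum of the multipliers of the second group, and let $\gamma>0$ be the smallest distance between two points of $X$. Substituting $R$ for $\rho$ and using (6) gives $0\ge\lfloor\gamma/\varepsilon\rfloor-B$. This is false for small $\varepsilon$. □

Let $\mathcal P\subseteq[0,1]^V$ be a finite set of vectors. We apply Theorem 3.1 to the set $X$ composed of:

- all numbers $z_C(v)$, where $C$ is a cycle through $v$;
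- all numbers $f_P(p(v))$, where $p\in\mathcal P$ and $P$ is a path of at most $n$ edges, possibly empty, that ends at $v$.

For $p\in\mathcal P$ and $e:u\to v$, define

$$\hat p(v)=\rho_v(p(v)),\qquad w_p(e)=\rho_u(f_e(p(v)))-\hat p(v).$$

We call $w_p$ the *hidden weights* at $p$. We define $\hat z_C(v)=\rho_v(z_C(v))$ in the same way, and write $w(C)=\sum_{e\in C}w(e)$.

For ordinary discounting, the identity can serve as $\rho_v$. On cycles, $w_p$ then agrees with the modified costs $c(e)-p(u)+\lambda p(v)$ used in the analysis of [14].

**Theorem 3.2.** *Let $p,q\in\mathcal P$ and let $C$ be a cycle.*

*(i) If $p\le q$, then $w_p\ge w_q$.*

*(ii) If $z_C\le p$ on $C$, then $w_p(C)\le0$. If $z_C<p$ at every vertex of $C$, then $w_p(C)<0$.*

*(iii) If $z_C\ge p$ on $C$, then $w_p(C)\ge0$. If $z_C>p$ at every vertex of $C$, then $w_p(C)>0$.*

*Proof.* Part (i) is (2) with $a=p(v)$ and $b=q(v)$. Part (iii) is symmetric to (ii), which we now prove. Write $z=z_C$. For an edge $e:u\to v$ of $C$, let

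$$\ell(e)=\bigl(\hat p(v)-\hat z(v)\bigr)-\bigl(\rho_u(f_e(p(v)))-\hat z(u)\bigr).$$

By (2), $\ell(e)\ge0$. The terms $\hat z$ cancel around the cycle, so $w_p(C)=-\sum_{e\in C}\ell(e)\le0$.

Suppose that $z<p$ at every vertex of $C$ and yet $w_p(C)=0$. Then $\ell(e)=0$ for every edge $e:u\to v$ of $C$. Let $a\in[z(v),p(v)]$ satisfy $a,f_e(a)\in X$. The inequalities (2) for $[z(v),a]$ and for $[a,p(v)]$ add up to an equality. Both are therefore equalities, and

$$\rho_u(f_e(a))-\hat z(u)=\rho_v(a)-\hat z(v).\tag{7}$$

Let $v_0$ minimize $\hat p-\hat z$ on $C$, and let $\delta>0$ be the minimum. Start with the number $p(v_0)$ and apply the functions of the edges of $C$ one at a time, moving backwards around the cycle. All numbers obtained belong to $X$.

We claim that each of them is exactly $\delta$ above $z$ in the scale of its vertex. This holds initially. If it holds for the current number, then that number lies between $z$ and $p$, by the choice of $\delta$. So (7) applies, and the claim holds for the next number.

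After $|C|$ steps we are back at $v_0$. As $\rho_{v_0}$ is injective, the number obtained is $p(v_0)$. The function of the cycle thus has a fixed point other than $z(v_0)$, contrary to (1). □

## 4 An algorithm for DMDPs

In this section Min owns all vertices. For a strategy $\sigma$, let $val_\sigma(u)$ be the cost of the path that $\sigma$ defines from $u$.

**The basic idea.** The second algorithm of [14] performs $n$ Bellman-Ford steps and then extrapolates to infinite paths by a closed formula. No such formula is available here. Instead, we extract a cycle from each optimal $n$-edge path, evaluate it, and repeat. (Madani [13] also inspected the cycles traced by value iteration, for additive costs.) The algorithm is given in Figure 1.

```
Function Solve-DMDP(G)
  σ ← an arbitrary strategy
  repeat
    d_0 ← val_σ
    for k ← 1 to n do
      d_k ← T d_{k-1}
      foreach u ∈ V do e_k(u) ← an edge leaving u that is greedy for d_{k-1}
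    if d_1 = d_0 then return σ
    y ← d_n
    foreach u ∈ V do
      W_u ← the n-edge path from u that follows e_n, e_{n-1}, ..., e_1
      C_u ← a cycle that is a contiguous segment of W_u
      foreach v on C_u do y(v) ← min{ y(v), z_{C_u}(v) }
    σ ← a strategy that is greedy for y
```

*Figure 1: Solving a DMDP with a continuous stationary cost.*

Every number in the algorithm is stored as a lasso that has this cost. Applying $f_e$ amounts to prepending $e$. A round thus uses $O(mn)$ comparisons of lassos of size at most $2n+1$. If the algorithm returns, then $val_\sigma$ is the fixed point $x$ of $T$, so $\sigma$ is optimal. Let $x_t$ denote the vector $d_0$ of round $t$, and note that $x_t\ge x$.

**Lemma 4.1.** *If round $t$ is not the last, then its vectors satisfy $x_t=d_0\ge d_1\ge\cdots\ge d_n\ge y\ge x_{t+1}$.*

*Proof.* We have $T\,val_\sigma\le val_\sigma$. By monotonicity, the vectors $d_k$ are nonincreasing and $Td_n\le d_n$.

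We claim that $Ty\le y$. If $y(u)=d_n(u)$, then $(Ty)(u)\le(Td_n)(u)\le y(u)$. Otherwise $y(u)=z_C(u)$ for one of the extracted cycles $C$. For the edge $e:u\to v$ of $C$ we have $y(v)\le z_C(v)$, so $(Ty)(u)\le f_e(z_C(v))=y(u)$.

Lemma 2.2(i), applied to the new strategy, now gives $x_{t+1}\le y$. □

Suppose that the algorithm performs at least $N$ rounds. Let $\mathcal P$ contain the vectors $d_0,\ldots,d_n$ of each of the first $N$ rounds, and define hidden weights as in Section 3. For $t\le N$, let $w_t=w_{x_t}$, and let $-h_t$ be the minimum mean weight of a cycle under $w_t$. By Lemma 4.1 and Theorem 3.2(i), we have $w_1\le w_2\le\cdots$ and $h_1\ge h_2\ge\cdots$.

The next two lemmas are counterparts of Theorem 4.1(ii) of [14].

**Lemma 4.2.** *If $h_t\le0$, then the algorithm returns in round $t$ or $t+1$.*

*Proof.* Let $\sigma^*$ be an optimal strategy, and let $C$ be one of its cycles. On $C$ we have $z_C=x\le x_t$. As $w_t(C)\ge0$, Theorem 3.2(ii) shows that $x_t(v)=x(v)$ for some $v$ on $C$.

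From any vertex $u$, the strategy $\sigma^*$ reaches such a vertex $v$ along a path $P$ of $k<n$ edges. Hence, in round $t$,

$$d_n(u)\le d_k(u)\le f_P(x_t(v))=x(u).$$

If there is another round, then $x_{t+1}=x$ by Lemma 4.1, and that round is the last. □

**Lemma 4.3.** *For $t<N$, some cycle $C$ extracted in round $t$ satisfies $w_t(C)\le-|C|\,h_{t+1}$ and $w_{t+1}(C)\ge0$.*

*Proof.* Every extracted cycle $C$ has $x_{t+1}\le y\le z_C$ on $C$. The second inequality thus holds for all of them, by Theorem 3.2(iii).

For the first, let $h=h_{t+1}$. For every edge $e:a\to b$ and every $1\le k\le n$,

$$\hat d_k(a)-\hat d_{k-1}(b)\le w_{d_{k-1}}(e),\qquad w_t(e)\le w_{d_{k-1}}(e)\le w_{t+1}(e).\tag{8}$$

The first of these inequalities is an equality when $e=e_k(a)$.

Let $D$ be a cycle of mean weight $-h$ under $w_{t+1}$. Choose numbers $\pi$ on its vertices such that $\pi(a)-\pi(b)=w_{t+1}(e)+h$ for every edge $e:a\to b$ of $D$. Let

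$$F(a,k)=\hat d_k(a)+kh-\pi(a).$$

By (8), $F(a,k)\le F(b,k-1)$ along the edges of $D$. The minimum of $F$, over the vertices of $D$ and $0\le k\le n$, is therefore attained at some pair $(u,n)$. For this vertex $u$,

$$\hat d_{n-\ell}(u)-\hat d_n(u)\ge\ell h\qquad\text{for all }0\le\ell\le n.\tag{9}$$

Write $W_u=PCQ$, where $C=C_u$ starts and ends at $v$. Let $\ell=|C|$ and $j=|Q|$. Then

$$d_n(u)=f_P(d_{j+\ell}(v)),\qquad d_{n-\ell}(u)\le f_P(d_j(v)),\qquad d_{j+\ell}(v)\le d_j(v).$$

Applying (2) to each edge of $P$, and using (9), we get

$$\ell h\le\hat d_{n-\ell}(u)-\hat d_n(u)\le\hat d_j(v)-\hat d_{j+\ell}(v).$$

Summing the equality case of (8) along $C$ gives $\hat d_{j+\ell}(v)-\hat d_j(v)\ge w_t(C)$. Thus $w_t(C)\le-\ell h$. □

What remains is a statement about additive weights. Its proof follows the pattern of Goldberg and Tarjan's analysis of minimum mean cycle canceling [4]: the mean shrinks geometrically, and a large decrease retires an edge.

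**Lemma 4.4.** *Let $w_1\le\cdots\le w_{M+1}$ be weight functions on $E$ with negative minimum cycle means $-h_1,\ldots,-h_{M+1}$. Suppose that for each $t\le M$ there is a cycle $C_t$ with $w_t(C_t)\le-|C_t|\,h_{t+1}$ and $w_{t+1}(C_t)\ge0$. Then $M=O(m^2\log^2n)$.*

*Proof.* As $w_t+h_t$ has no negative cycle, there is a potential $\pi_t$ such that $w_t(e)+\pi_t(v)-\pi_t(u)\ge-h_t$ for every $e:u\to v$. Let $K=m\log_{4/3}(2n)$.

*Step 1: if $a<b$ and $h_b\ge h_a/2$, then $b-a\le K$.* For $t\ge a$ and $e:u\to v$, let

$$q_t(e)=w_t(e)+\pi_a(v)-\pi_a(u)+2h_a.$$

These numbers are at least $h_a$ and are nondecreasing in $t$. For $a\le t<b$,

$$q_t(C_t)\le\tfrac32|C_t|\,h_a,\qquad q_{t+1}(C_t)\ge2|C_t|\,h_a.$$

So some edge $e$ of $C_t$ has $q_{t+1}(e)\ge\frac43q_t(e)$, and this edge also has $q_t(e)\le\frac32nh_a$. If an edge is chosen in this way $j$ times, then $(4/3)^{j-1}\le\frac32n$, that is, $j\le\log_{4/3}(2n)$. Step 1 follows.

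*Step 2.* Let $H_t$ be the set of edges that lie on at least one of $C_t,\ldots,C_M$. These sets are nonempty and nested, so at most $m$ of them are distinct. It suffices to show that $H_a=H_b$, where $a<b\le M$, implies $b-a=O(m\log^2n)$. Let $a'=a+m+1$. We may assume that $b\ge a'$.

Each cycle $C_t$ has an edge $g_t$ with $w_{t+1}(g_t)-w_t(g_t)\ge h_{t+1}$. There are indices $a\le s<t\le a+m$ with $g_s=g_t$. As $g_t$ then lies on $C_s$,

$$w_b(C_s)\ge w_{t+1}(C_s)\ge w_{s+1}(C_s)+h_{t+1}\ge h_{a'}.$$

On the other hand, let $r(e)=w_b(e)+\pi_b(v)-\pi_b(u)$, so that $r\ge-h_b$. Every edge $e$ of $C_s$ belongs to $H_a=H_b$, and hence to some $C_i$ with $i\ge b$. As $r(C_i)=w_b(C_i)\le w_i(C_i)<0$, we get $r(e)\le nh_b$. Thus $w_b(C_s)\le n^2h_b$.

It follows that $h_b\le h_t\le n^2h_b$ for all $a'\le t\le b$. Group these indices by the value of $\lfloor\log_2(h_t/h_b)\rfloor$. There are at most $1+2\log_2n$ groups, and by Step 1 each contains at most $K+1$ indices. □

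By Lemma 4.2, $h_t>0$ for all $t\le N-2$. By Lemma 4.3, we can apply Lemma 4.4 with $M=N-3$ whenever $N>3$. This bounds $N$, and we have proved the following.

**Theorem 4.1.** *Algorithm Solve-DMDP solves any DMDP with a continuous stationary cost in $O(m^2\log^2n)$ rounds. It uses $O(m^3n\log^2n)$ comparisons of lassos of size at most $2n+1$, and polynomial additional time.*

The cost $1-\varphi$ is also continuous and stationary, so the same algorithm serves when only Max has choices to make.

## 5 An algorithm for two-player games

For a strategy $\tau$ of Max, let $L_\tau$ be the vector of values of the one-player problem that $\tau$ leaves to Min. For a strategy $\sigma$ of Min, define $U_\sigma$ symmetrically. Then $L_\tau\le x\le U_\sigma$. By Theorem 4.1, we can compute either vector, represented by lassos of size at most $n$, together with a best reply of the opponent.

In an MPG, the edges have rational weights and the cost of a path is the limit inferior of its average edge weight. We use the following result.

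**Theorem 5.1** (OpenAI; see Comin [2, Theorem 1]). *The values of an MPG with integer weights given in binary, and optimal positional strategies for both players, can be computed in deterministic polynomial time.*

Rational weights can be scaled to integers. Parallel edges can be avoided by subdividing every edge and giving both halves its weight.

**The basic idea.** We guess edge weights, solve the resulting MPG, and try the winner's strategy in the real game. The opponent's best reply ends in a cycle. As long as no value is known exactly, this cycle has opposite signs, in a weak sense, under the guessed weights and under suitable hidden weights. Every guess thus yields a cutting plane, and this cannot go on for long.

### 5.1 Finding the value of one vertex

We use the ellipsoid method to learn a halfspace, as did Maass and Turán [12].

**Lemma 5.1.** *For $m\ge2$, there is a deterministic procedure, running in time polynomial in $m$, that proposes $N=O(m^3\log m)$ vectors $w_1,\ldots,w_N\in\mathbb Q^m$ in turn and has the following property. Suppose that each $w_t$ is answered by a nonzero vector $a_t\in\{-1,0,1\}^m$ with $a_t\cdot w_t\le0$. Then no $w\in\mathbb R^m$ satisfies $a_t\cdot w>0$ for all $t\le N$.*

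*Proof.* The central-cut ellipsoid method [5, Theorem 3.2.1] has the following guarantee. Let $K$ be a closed convex subset of the ball of radius $R\ge2$ around the origin. Suppose that each query $w_t$ is answered by a vector $a_t$ with $\|a_t\|_\infty=1$ and $a_t\cdot w\ge a_t\cdot w_t$ for all $w\in K$. Then, after $O(m^2\log R)$ queries and in polynomial time, the method stops with an ellipsoid of volume at most $\frac12$ that contains $K$.

Run the method with $R=(m+2)!$. When it stops, let

$$K=\{w:\|w\|_2\le R,\ a_t\cdot w\ge1\text{ for all }t\}.$$

All the answers were valid for this set, so its volume is at most $\frac12$.

Suppose that some $w$ satisfies $a_t\cdot w>0$ for all $t$. Then the system $a_t\cdot w\ge1$ is feasible. By Cramer's rule, applied to a minimal face, it has a solution $w^\circ$ with $\|w^\circ\|_\infty\le m!$. Every point of the cube $(m+1)w^\circ+[0,1]^m$ also solves the system, and has norm at most $\sqrt m\,((m+1)!+1)\le R$. So $K$ has volume at least 1, a contradiction. □

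The algorithm is given in Figure 2, where $\chi_C\in\{0,1\}^E$ is the incidence vector of $C$. If $m=1$, then $L=U$ from the start and the loop is not entered.

```
Function Find-Value(G)
  fix a vertex s
  L ← L_τ and U ← U_σ, for arbitrary strategies τ and σ
  while L(v) < U(v) for every v ∈ V do
    w ← the next proposal of Lemma 5.1
    solve the MPG on G with weights w
    if its value at s is at least 0 then
      τ ← the optimal strategy of Max in the MPG
      compute L_τ and a best reply σ, under the cost φ
      C ← the cycle reached from s under σ and τ
      L ← max{ L, L_τ };  answer the proposal with -χ_C
    else
      σ ← the optimal strategy of Min in the MPG
      compute U_σ and a best reply τ, under the cost φ
      C ← the cycle reached from s under σ and τ
      U ← min{ U, U_σ };  answer the proposal with χ_C
  return a vertex v with L(v) = U(v), and the lasso that represents L(v)
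```

*Figure 2: Finding the value of one vertex.*

**Lemma 5.2.** *Find-Value stops after $O(m^3\log m)$ iterations. It returns a vertex $v$ and a lasso from $v$, of size at most $n$, whose cost is $x(v)$.*

*Proof.* We have $L\le x\le U$ throughout, so the output is correct.

In the first branch, the path from $s$ is consistent with Max's optimal strategy in the MPG, so $w(C)\ge0$. In the second branch, similarly, $w(C)<0$. The answers therefore meet the requirement of Lemma 5.1.

Suppose that after $N$ iterations we still have $L<U$ at every vertex. Let $p=(L+U)/2$ for these final vectors, and take $\mathcal P=\{p\}$ in Section 3.

Let $C$ be a cycle found in the first branch. The reply $\sigma$ is optimal against $\tau$ from every vertex, so $z_C=L_\tau$ on $C$. The vector $L$ never decreases, and hence $z_C\le L<p$ at every vertex of $C$. By Theorem 3.2(ii), $w_p(C)<0$. In the same way, every cycle found in the second branch has $z_C\ge U>p$ at all its vertices, and so $w_p(C)>0$.

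Thus $a_t\cdot w_p>0$ for all $N$ answers $a_t$. This contradicts Lemma 5.1. □

### 5.2 Finding all values

Let $v$ and $\alpha_v$ be the vertex and the lasso returned by Find-Value. If $n>1$, we form a smaller game $G'$. We delete $v$ and its outgoing edges. We replace every edge $e:u\to v$, where $u\ne v$, by a *new loop* $e'$ at $u$. Every remaining vertex still has an outgoing edge.

Infinite paths of $G'$ are *translated* into paths of $G$ as follows. A path without new loops is unchanged. A path that begins with $Pe'$, where $e'$ is its first new loop, becomes $Pe\alpha_v$. The cost $\varphi'$ of a path of $G'$ is defined as the cost of its translation.

**Lemma 5.3.** *The cost $\varphi'$ is continuous and stationary. Every vertex of $G'$ has the same value in $G'$ as in $G$.*

*Proof.* Translation preserves the first vertex and commutes with prepending an old edge. The cost of a path that begins with a new loop depends only on that loop. This gives (S). If two paths share their first $k$ edges, then their translations are equal or share their first $k$ edges. This gives (C).

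Keep the function $f_e$ for every old edge, and let $f_{e'}$ be the constant $f_e(x(v))$. These functions have the properties of Lemma 2.1 for $\varphi'$. The restriction of $x$ to $V\setminus\{v\}$ is a fixed point of the resulting Bellman operator. By Lemma 2.2, it is the vector of values of $G'$. □

We apply Find-Value to $G'$ and continue in the same way. A comparison in one of the smaller games is answered by translating both lassos back to $G$. Each level of translation adds at most $n$ to the size of a lasso, so all sizes remain $O(n^2)$.

After $n$ calls, we have a lasso of cost $x(v)$ from every vertex $v$. At most $m$ further comparisons identify a greedy edge at every vertex. By Lemma 2.2, these edges form optimal strategies.

In total there are $O(nm^3\log m)$ iterations. Each solves one MPG and one one-player problem, and makes $O(n)$ other comparisons. Together with Theorems 4.1 and 5.1, this gives our main result.

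**Theorem 5.2.** *There is a deterministic algorithm that solves any two-player game with a continuous stationary cost using:*

- *$O(m^6n^2\log^3m)$ comparisons of lassos of size $O(n^2)$;*
- *$O(nm^3\log m)$ calls to an MPG solver, on graphs with at most $n$ vertices and $m$ edges, with weights of bit length polynomial in $m$;*
- *polynomial additional time.*

*With the solver of Theorem 5.1, and with each comparison counted as one step, its total running time is polynomial in $n$ and $m$. The polynomial does not depend on the cost.*

### 5.3 Continuous positionally determined payoffs

Let $A$ be a finite alphabet. A *payoff* $\Phi:A^\omega\to\mathbb R$ defines a cost on every graph whose edges are labeled by $A$. It is *positionally determined* if, in every such game, both players have positional strategies that are optimal from all vertices.

Kozachinskiy [10, Theorem 3.2] proved that a payoff that is continuous in the product topology is positionally determined if and only if it is *prefix-monotone*. This means that there are no $\alpha,\beta\in A^\omega$ and $s,t\in A^*$ with $\Phi(s\alpha)>\Phi(s\beta)$ and $\Phi(t\alpha)<\Phi(t\beta)$.

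Such a payoff need not be stationary, because a prefix may break a tie. Following [10], we therefore use an oracle that takes prefixes into account.

**Corollary 5.1.** *Let $\Phi$ be a continuous positionally determined payoff. Suppose that we are given an oracle that decides, for ultimately periodic $\alpha,\beta\in A^\omega$, whether $\Phi(s\alpha)>\Phi(s\beta)$ for some $s\in A^*$. Then games with payoff $\Phi$ can be solved in deterministic polynomial time.*

*Proof.* As in [10], let

$$\Psi(\alpha)=\sum_{s\in A^*}(|A|+1)^{-|s|}\,\Phi(s\alpha).$$

The series converges uniformly. So $\Psi$ is continuous on the compact space $A^\omega$, and it satisfies (C).

By prefix-monotonicity, $\Psi(\alpha)\le\Psi(\beta)$ holds if and only if $\Phi(s\alpha)\le\Phi(s\beta)$ for all $s\in A^*$. Hence $\Psi$ satisfies (S), and two oracle calls perform a comparison under $\Psi$. We solve the game for $\Psi$ using Theorem 5.2. As $\Psi(\alpha)\le\Psi(\beta)$ implies $\Phi(\alpha)\le\Phi(\beta)$, the strategies found are also optimal for $\Phi$. □

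## 6 Open problems

Our polynomials are far larger than the $O(mn)$ bound of [14] for a single discount factor. Do $\tilde O(mn^2)$ comparisons suffice for DMDPs with a continuous stationary cost?

Our results do not cover all discontinuous positionally determined payoffs. Can every such game be solved in polynomial time, given a solver for its one-player versions?

## References

[1] E. Cohen and N. Megiddo. Improved algorithms for linear inequalities with two variables per inequality. *SIAM Journal on Computing*, 23(6):1313–1347, 1994.

[2] C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.

[3] H. Gimbert and W. Zielonka. Games where you can play optimally without any memory. In *Proc. of CONCUR*, pages 428–442, 2005.

[4] A.V. Goldberg and R.E. Tarjan. Finding minimum-cost circulations by canceling negative cycles. *Journal of the ACM*, 36(4):873–886, 1989.

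[5] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric algorithms and combinatorial optimization*. Springer, 1988.

[6] D.S. Hochbaum and J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing*, 23(6):1179–1192, 1994.

[7] A. Karczmarz. Improved strongly polynomial algorithms for deterministic MDPs, 2VPI feasibility, and discounted all-pairs shortest paths. In *Proc. of SODA*, 2022. arXiv:2110.15070.

[8] R.M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23(3):309–311, 1978.

[9] T.C. Koopmans. Stationary ordinal utility and impatience. *Econometrica*, 28(2):287–309, 1960.

[10] A. Kozachinskiy. Continuous positional payoffs. In *Proc. of CONCUR*, pages 10:1–10:17, 2021. Theorem numbers refer to the full version, arXiv:2012.09047.

[11] M.L. Littman. *Algorithms for sequential decision making*. PhD thesis, Brown University, 1996.

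[12] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1, pages 381–414. MIT Press, 1994.

[13] O. Madani. Polynomial value iteration algorithms for deterministic MDPs. In *Proc. of UAI*, pages 311–318, 2002.

[14] O. Madani, M. Thorup, and U. Zwick. Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. In *Proc. of SODA*, 2009. Journal version in *ACM Transactions on Algorithms*, 6(2), 2010.

[15] J.F. Plante. Foliations with measure preserving holonomy. *Annals of Mathematics*, 102(2):327–361, 1975.

[16] U. Zwick and M.S. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science*, 158(1–2):343–359, 1996.
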